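# A One-Potential Proof of the Regret and Fit Bounds for Client Selection in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FedL algorithm of Su, Zhou, Wang, Fang and Li selects clients by an online primal-dual recursion followed by randomized rounding. Its main theorem bounds the dynamic regret and the dynamic fit. The known route to these bounds analyzes the primal step twice and controls the multipliers by contradiction. We derive both bounds for the recursion, with the published constants, from one inequality for one potential. Substituting a strictly feasible point gives the fit bound, and substituting the per-epoch optimum gives the regret bound. The proof takes about a page and invokes no outside result. The published theorem also contains two comparisons between rounded and fractional decisions. We show by a three-client example that these are false, and we prove corrected versions.

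**CCS CONCEPTS:** • Theory of computation → Online learning algorithms.

**KEYWORDS:** client selection, dynamic regret, dynamic fit, potential function

## 1 INTRODUCTION

A federated learning server must rent clients before it knows how fast or useful they will be. Su *et al.* [8] treat this as online optimization with long-term constraints. In the notation of Sec. 5, their main result [8, Theorem 2] reads

$$Reg_d\le \widetilde{Reg}_o\le \mathcal R_T,\qquad Fit_d\le \widetilde{Fit}_o\le \frac{\|\mu_{T+1}\|}{\delta}\le\frac{\widehat\mu}{\delta}.\tag{1}$$

A tilde refers to the fractional decisions, and the subscript $d$ to the rounded ones.

A proof meets three obstacles. *First*, the multipliers $\mu_t$ are never truncated, so their boundedness must come from the dynamics. *Second*, both the optimum and the strictly feasible point move, so squared distances to them do not telescope. *Third*, rounding preserves the expectation of affine quantities only.

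The proof in [8] is deferred to a technical report, which we have not consulted. The recursion and the form of the bounds go back to Chen, Ling and Giannakis [1], whose proof is the simplest earlier one known to us. We simplify it by using a potential anchored at the *centre of the domain*. This potential involves no comparator, so it serves both bounds. The results are the following.

- We prove one inequality for the potential (Lemma 2). It is the only place where the primal step is analyzed.
- We deduce the three inequalities of (1) that concern the recursion, for all step sizes and with the published constants (Theorem 1). Convexity, a standing premise of [8], is an explicit hypothesis here.
- We disprove the first inequality of each chain in (1) (Proposition 1) and supply the missing terms (Lemma 1).

**Roadmap.** Sec. 2 credits earlier work, and Secs. 3 and 4 recall the model and the algorithm. Sec. 5 states the results, Sec. 6 gives the counterexample, and Sec. 7 concludes. Appendices B and C contain the whole proof of Theorem 1.

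## 2 RELATED WORK

**Online Saddle-Point Methods.** Chen *et al.* [1, Theorems 1 and 2] analyze the recursion used by FedL. For the fit, they compare two values of the proximal objective, derive a drift estimate, and rule out a first epoch at which the multiplier is too large. For the regret, they analyze the proximal step again, through strong convexity. Jin *et al.* [3] combined online learning with rounding for participant selection before [8]. Later work [4, 5] studies different update rules.

**Drift Analysis.** Neely and Yu [7] already use one drift inequality at both a comparator and a Slater point. They treat a different algorithm with both points fixed, and bound the multipliers by a contradiction argument over a window of epochs. Nedić and Ozdaglar [6] bound dual subgradient iterates by a two-case induction. Expanding squared distances so that a moving comparator enters linearly is due to Zinkevich [9]. We borrow all three ideas.

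**Comparison with Related Work.** Our addition is that one sublevel set of the centred potential is invariant under every single step, even when the Slater point moves. This removes the second analysis of the primal step in [1] and needs no window as in [7].

The constants also improve. On a domain of diameter $2R$, as in [8], the theorems of [1] give $4G_fR$, $2R^2/\beta$, $2RV^*/\beta$ and $T+1$. In those places [8] states $2G_fR$, $R^2/(2\beta)$, $RV^*/\beta$ and $T$, which are the values we obtain.

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

### 3.1 System Model

There are $M$ clients and $T$ epochs, where $T$ is the stopping epoch $T_C$ of [8]. A decision $(x,\rho)$ consists of a selection $x\in\{0,1\}^M$ and an iteration count $\rho\ge1$. Client $k$ needs time $\tau_{t,k}\ge0$ per iteration. The latency of epoch $t$ and its surrogate are

$$d_t(x,\rho)=\rho\max_k\tau_{t,k}x_k\ \le\ f_t(x,\rho)=\rho\sum_k\tau_{t,k}x_k .$$

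The convergence requirements are written $h_t(x,\rho)\le0$. Row $h_t^0$ is the loss of the aggregated model minus a target. For $k\ge1$, row $h_t^k$ is $\eta_{t,k}x_k\rho-\rho+1$, where $\eta_{t,k}$ is the local accuracy of client $k$.

### 3.2 Problem Formulation

Relaxing $x$ to $[0,1]^M$ gives the domain $\widetilde{\mathcal X}$. Let $\mathcal D_t\subseteq\widetilde{\mathcal X}$ be the closed convex set cut out by the budget constraint and the participation constraint $\sum_kx_k\ge n$. The fractional benchmark is

$$u_t\in\arg\min\{f_t(z): z\in\mathcal D_t,\ h_t(z)\le0\}.\tag{2}$$

The integer benchmark $\Phi_t^*$ solves (2) with $x$ binary. We write $z_t=(\widetilde x_t,\rho_t)$ for the fractional decision. In [8], $z_t$ and $u_t$ are called $\widetilde\Phi_t$ and $\widetilde\Phi_t^*$.

## 4 FEDERATED EDGE LEARNING ALGORITHM

### 4.1 Online Learning Algorithm

Fix step sizes $\beta,\delta>0$, any $z_1\in\widetilde{\mathcal X}$, and $\mu_1=0$. With $g_t=\nabla f_t(z_t)$, FedL computes

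$$\mu_{t+1}=[\mu_t+\delta h_t(z_t)]^+,\tag{3}$$

$$z_{t+1}=\arg\min_{z\in\mathcal D_t}\Big\{g_t^\top z+\mu_{t+1}^\top h_t(z)+\frac{\|z-z_t\|^2}{2\beta}\Big\}.\tag{4}$$

### 4.2 Online Rounding Algorithm

FedL turns $z_t$ into $\Phi_t=(x_t,\rho_t)$ by dependent rounding [2]. Each move shifts an amount of mean zero between two fractional coordinates and makes one of them integral. If one fractional coordinate is left over, we round it by a coin of the same mean. Hence $\mathbb E\,x_t=\widetilde x_t$, and at least $\lfloor\sum_k\widetilde x_{t,k}\rfloor$ clients are selected. We use no other property.

## 5 THEORETICAL ANALYSIS

*First*, Lemma 1 relates the rounded decisions to the fractional ones. *Second*, Lemma 2 gives the potential inequality. *Last*, Theorem 1 and Corollary 1 give the bounds. Theorem 1 does not depend on Lemma 1.

**Dynamic regret** has three versions:

$$\widetilde{Reg}_o=\sum_{t\le T}\big(f_t(z_t)-f_t(u_t)\big),$$

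$$Reg_o=\sum_{t\le T}\big(\mathbb Ef_t(\Phi_t)-f_t(\Phi_t^*)\big),\qquad Reg_d=\sum_{t\le T}\big(\mathbb Ed_t(\Phi_t)-d_t(\Phi_t^*)\big).$$

**Dynamic fit** has two:

$$\widetilde{Fit}_o=\Big\|\Big[\sum_{t\le T}h_t(z_t)\Big]^+\Big\|,\qquad Fit_d=\Big\|\Big[\sum_{t\le T}\mathbb Eh_t(\Phi_t)\Big]^+\Big\|.$$

As in [8], the horizon and the functions are held fixed in these expectations. The formula for $Fit_d$ in [8] applies $h_t$ to the scalar latency of $\Phi_t$. We apply it to $\Phi_t$ itself.

**Lemma 1.** Put $\Gamma=\sum_{t\le T}(f_t(u_t)-d_t(\Phi_t^*))$ and $\Delta=\|\sum_{t\le T}(\mathbb Eh_t(\Phi_t)-h_t(z_t))\|$. Then

$$Reg_o\le\widetilde{Reg}_o,\qquad Reg_d\le\widetilde{Reg}_o+\Gamma,\qquad Fit_d\le\widetilde{Fit}_o+\Delta.$$

*Proof.* See Appendix A. □

In particular, the first regret inequality of (1) holds if every $\Phi_t^*$ rents a single client, since then $\Gamma\le0$. The first fit inequality holds if every $h_t$ is affine in $x$, since then $\Delta=0$.

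The variation of the environment is measured by $v_t=\max_{z\in\widetilde{\mathcal X}}\|[h_{t+1}(z)-h_t(z)]^+\|$ and

$$\widehat V=\max_{t<T}v_t,\qquad V^h=\sum_{t<T}v_t,\qquad V^*=\sum_{t\le T}\|u_t-u_{t-1}\|,\quad\text{where } u_0=z_1 .$$

An empty maximum is $0$. Including $v_T$, as [8] does, can only enlarge the bounds below. For the rest of this section, $f_t$ and $h_t$ may be any functions satisfying the next two assumptions.

**Assumption 1.** The set $\widetilde{\mathcal X}$ is compact and convex and lies in a ball of radius $R$. On it, $f_t$ and the rows of $h_t$ are continuous and convex, with $\|\nabla f_t\|\le G_f$ and $\|h_t\|\le G_h$.

**Assumption 2.** For some $\xi>\widehat V$, each $\mathcal D_t$ contains a point $\mathring z_t$ with $h_t(\mathring z_t)\le-\xi\mathbf 1$.

These are the hypotheses of [8], with four points made explicit.

- *Radius.* Su *et al.* assume diameter at most $2R$, which presupposes a cap on $\rho$. Their domain is then a box, so it lies within distance $R$ of its centre.
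- *Convexity.* It is asserted in [8, Sec. 4.3], although the products $\rho x_k$ are not jointly convex. It holds, for example, when $\rho$ is fixed and the training loss is convex. We claim no bound without it.
- *Feasibility.* The benchmark obeys the constraints of its epoch, and $\mathring z_t$ lies in the set over which (4) minimizes.
- *The point $u_0$.* It occurs in [8] without a definition, and we take it to be the starting point.

Sec. 6.2 shows that the regret bound fails if the benchmark ignores $h_t\le0$, or if one sets $u_0=u_1$.

The recursion commutes with translations, so place the origin at the centre of the ball. Define the potential

$$E_t=\frac{\|\mu_{t+1}\|^2}{2\delta}+\frac{\|z_t\|^2}{2\beta}.$$

**Lemma 2.** Under Assumption 1, let $t<T$, $u\in\mathcal D_t$ and $s=z_{t+1}-z_t$. Then

$$E_{t+1}-E_t\le\frac{\delta G_h^2}{2}+v_t\|\mu_{t+1}\|+\mu_{t+1}^\top h_t(u)+g_t^\top(u-z_{t+1})+\frac{2s^\top u-\|s\|^2}{2\beta}.\tag{5}$$

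*Proof.* See Appendix B. □

At $u=\mathring z_t$, the term $-\|s\|^2$ absorbs $2s^\top u$, and the potential falls whenever the multiplier is large. At $u=u_t$, the same term absorbs $-g_t^\top s$, and the rest telescopes up to the path length. These two substitutions give the main theorem.

**Theorem 1** (the bounds of [8, Theorem 2])**.** Under Assumptions 1 and 2, put

$$\widehat\mu=\delta G_h+\frac{2G_fR+R^2/(2\beta)+\delta G_h^2/2}{\xi-\widehat V}.$$

Then $\|\mu_t\|\le\widehat\mu$ for all $t\le T+1$, and

$$\widetilde{Fit}_o\le\frac{\|\mu_{T+1}\|}{\delta}\le\frac{\widehat\mu}{\delta},\tag{6}$$

$$\widetilde{Reg}_o\le\mathcal R_T:=\frac{\beta G_f^2T}{2}+\widehat\mu V^h+\frac{\delta G_h^2T}{2}+\frac{RV^*}{\beta}+\frac{R^2}{2\beta}.\tag{7}$$

If $z_1$ is the centre of the ball, the term $\|u_1-u_0\|$ may be dropped from $V^*$.

*Proof.* See Appendix C. □

Any domain of diameter $R$ lies in the ball of radius $R$ about $z_1$. Theorem 1 therefore also contains Theorems 1 and 2 of [1].

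**Corollary 1.** For fixed $G_f$, $G_h$, $R$ and $\xi-\widehat V$, the choice $\beta=\delta=T^{-1/3}$ gives

$$\widetilde{Reg}_o\le O\big((V^*+V^h)T^{1/3}+T^{2/3}\big),\qquad \widetilde{Fit}_o=O(T^{2/3}).$$

*Proof.* Substitute $\widehat\mu=O(T^{1/3})$ in (6) and (7). □

## 6 PERFORMANCE EVALUATION

We evaluate FedL analytically on one instance, to show that the remaining two inequalities of (1) cannot be proved.

### 6.1 Basic Setting

Take $M=3$, $n=1$ and a budget that does not bind during the $T$ epochs. Fix $\rho=2$, and let $\tau=(\frac12,\frac12,\frac32)$ and $\eta_{t,k}=0$ throughout. Let the aggregated model be the scalar $y=x_1+x_2+5x_3$, with loss $(y-\frac52)^2$ and target $\frac14$. Then

$$f=x_1+x_2+3x_3,\qquad h^0=(y-2)(y-3),\qquad h^1=h^2=h^3=-1 .$$

All these functions are convex, and $\widehat V=V^h=0$. The point $x=\frac5{14}(1,1,1)$ satisfies Assumption 2 with $\xi=\frac14$. Start at this point, with $\beta=\delta=T^{-1/3}$.

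### 6.2 Result

**Proposition 1.** On this instance, $\mathcal R_T$ and $\widehat\mu/\delta$ are $O(T^{2/3})$, whereas

$$Reg_d\ge\tfrac12T-O(T^{2/3}),\qquad Fit_d\ge\tfrac32T-O(T^{2/3}).$$

*Proof.* Every feasible point has $f=\frac12\sum_kx_k+\frac12y\ge\frac32$, with equality at $(\frac34,0,\frac14)$. Take this point as $u_t$ for all $t\ge1$. Then $V^*\le2R$, which gives the first claim.

Since $h^0=2-y+(y-2)^2$, we have $f+h^0\ge2-2x_3$. Put $S=\sum_t\widetilde x_{t,3}$. Summing over the epochs and applying Theorem 1 gives

$$2S\ge\tfrac12T-\widetilde{Reg}_o-\widetilde{Fit}_o\ge\tfrac12T-O(T^{2/3}).$$

A binary selection has $y\in\{0,1,2,5,6,7\}$. The only feasible one is therefore $(1,1,0)$, whose latency is $1$. Every nonempty binary selection has latency $1+2x_3$ and satisfies $h^0\ge6x_3$. Since the rounding is unbiased and selects at least one client, $Reg_d=2S$ and $Fit_d\ge6S$. □

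Here $\Gamma=T/2$, so the bound on $Reg_d$ from Lemma 1 and Theorem 1 is exact up to $O(T^{2/3})$. The example also shows that $\Delta$ cannot be replaced by a constant independent of $T$.

**Impact of the Benchmark.** On the same instance, $f\ge\frac32-\frac12h^0$ on $\mathcal D_t$. By (6), $\sum_tf(z_t)\ge\frac32T-O(T^{2/3})$. A benchmark ignoring $h_t\le0$ would pay at most $T$, so (7) would fail.

**Impact of the Starting Point.** On $[-1,1]$, take $f_t(z)=z$, $h_t=-1$, $z_1=1$, $\beta=2/T$ and $\delta=\frac12$. Then $z_t=1-2(t-1)/T$, and the regret is $T+1$. With $u_0=u_1$, the right side of (7) would be only $T/2+1$.

## 7 CONCLUSION

One inequality for a centred potential yields the multiplier, fit and regret bounds of the FedL recursion with the published constants. The regret bound carries over to the surrogate cost of the rounded decisions. Their true latency and constraint violation need additional terms, which can grow linearly in $T$.

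## REFERENCES

[1] Tianyi Chen, Qing Ling, and Georgios B. Giannakis. 2017. An online convex optimization approach to proactive network resource allocation. *IEEE Transactions on Signal Processing* 65, 24, 6350–6364. Theorem numbers and constants follow arXiv:1701.03974.

[2] Rajiv Gandhi, Samir Khuller, Srinivasan Parthasarathy, and Aravind Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *J. ACM* 53, 3, 324–360.

[3] Yibo Jin, Lei Jiao, Zhuzhong Qian, Sheng Zhang, Sanglu Lu, and Xiaoliang Wang. 2020. Resource-efficient and convergence-preserving online participant selection in federated learning. In *IEEE ICDCS*. 606–616.

[4] Qingsong Liu, Wenfei Wu, Longbo Huang, and Zhixuan Fang. 2021. Simultaneously achieving sublinear regret and constraint violations for online convex optimization with time-varying constraints. arXiv:2111.07707.

[5] Xiufeng Liu, Qian Chen, Zhijin Wang, and Ruyu Liu. 2026. Structure-dependent regret and constraint violation bounds for online convex optimization with time-varying constraints. arXiv:2603.14319.

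[6] Angelia Nedić and Asuman Ozdaglar. 2009. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization* 19, 4, 1757–1780.

[7] Michael J. Neely and Hao Yu. 2017. Online convex optimization with time-varying constraints. arXiv:1702.04783.

[8] Lina Su, Ruiting Zhou, Ne Wang, Guang Fang, and Zongpeng Li. 2022. An online learning approach for client selection in federated edge learning under budget constraint. In *ICPP '22*. https://doi.org/10.1145/3545008.3545062

[9] Martin Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*. 928–936.

## Appendix A

**Proof of Lemma 1.** Rounding leaves $\rho_t$ unchanged and $f_t$ is linear in $x$, so

$$\mathbb Ed_t(\Phi_t)\le\mathbb Ef_t(\Phi_t)=f_t(z_t).$$

Together with $f_t(u_t)\le f_t(\Phi_t^*)$, this gives both regret inequalities. The fit inequality holds because $w\mapsto\|[w]^+\|$ is 1-Lipschitz. □

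## Appendix B

**Proof of Lemma 2.** Write $\mu=\mu_{t+1}\ge0$. Then

$$
\begin{aligned}
\frac{\|\mu_{t+2}\|^2-\|\mu\|^2}{2\delta}-\frac{\delta G_h^2}{2}
&\overset{(a)}{\le}\mu^\top h_{t+1}(z_{t+1})
\overset{(b)}{\le}v_t\|\mu\|+\mu^\top h_t(z_{t+1})\\
&\overset{(c)}{\le}v_t\|\mu\|+\mu^\top h_t(u)+\Big(g_t+\frac s\beta\Big)^{\!\top}(u-z_{t+1}).
\end{aligned}
$$

Step (a) squares (3) and uses $\|[w]^+\|\le\|w\|$. Step (b) uses the definition of $v_t$. Step (c) is the optimality condition of (4): compare $z_{t+1}$ with $z_{t+1}+\lambda(u-z_{t+1})$, use the convexity of $\mu^\top h_t$, divide by $\lambda$ and let $\lambda\downarrow0$. Adding the identity

$$\frac{\|z_{t+1}\|^2-\|z_t\|^2}{2\beta}=\frac{2s^\top z_{t+1}-\|s\|^2}{2\beta}$$

gives (5). □

## Appendix C

**Proof of Theorem 1.**

***1) Dynamic fit.*** Put $\varepsilon=\xi-\widehat V$, $a=\delta G_h$ and $K=\widehat\mu-a$, so that

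$$\varepsilon K=2G_fR+\frac{R^2}{2\beta}+\frac{\delta G_h^2}{2}.$$

Write $m=\|\mu_{t+1}\|$ and take $u=\mathring z_t$ in (5). We have $\mu_{t+1}^\top h_t(u)\le-\xi m$, $\|u-z_{t+1}\|\le2R$ and $2s^\top u-\|s\|^2\le\|u\|^2\le R^2$. Therefore

$$E_{t+1}\le E_t+\varepsilon(K-m).\tag{8}$$

Since $\varepsilon\le\xi\le\|h_t(\mathring z_t)\|\le G_h$, we have $\delta\varepsilon\le a$. Since $R^2/(2\beta)\le\varepsilon K$, the definition of $E_t$ then gives

$$2\delta E_t\le m^2+2aK.\tag{9}$$

We show by induction that $2\delta E_t\le(K+a)^2=\widehat\mu^2$ for all $t\le T$. For $t=1$, this follows from (9) and $\|\mu_2\|\le a$. In the inductive step, if $m\ge K$, then $E_{t+1}\le E_t$ by (8). If $m<K$, then (8) and (9) give

$$2\delta E_{t+1}\le m^2+2a(K-m)+2aK\le m^2+(K-m)^2+a^2+2aK\le(K+a)^2 .$$

Thus $\|\mu_{t+1}\|^2\le2\delta E_t\le\widehat\mu^2$ for all $t\le T$. By (3), $\mu_{T+1}$ dominates both $0$ and $\delta\sum_{t\le T}h_t(z_t)$ in every coordinate. This proves (6).

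***2) Dynamic regret.*** Put $r_t=g_t^\top(z_t-u_t)$, so that $\widetilde{Reg}_o\le\sum_tr_t$ by convexity. Put also $W_t=E_t-z_t^\top u_t/\beta$.

For $t<T$, take $u=u_t$ in (5). We have $\mu_{t+1}^\top h_t(u_t)\le0$ and

$$g_t^\top(u_t-z_{t+1})-\frac{\|s\|^2}{2\beta}=-r_t-g_t^\top s-\frac{\|s\|^2}{2\beta}\le-r_t+\frac{\beta G_f^2}{2},$$

$$s^\top u_t\le z_{t+1}^\top u_{t+1}-z_t^\top u_t+R\|u_{t+1}-u_t\|.$$

Hence

$$r_t\le W_t-W_{t+1}+\frac{\beta G_f^2}{2}+\frac{\delta G_h^2}{2}+\widehat\mu v_t+\frac R\beta\|u_{t+1}-u_t\|.\tag{10}$$

At the two ends of the horizon,

$$r_T\le\frac{\beta G_f^2}{2}+\frac{\|z_T-u_T\|^2}{2\beta}\le\frac{\beta G_f^2}{2}+W_T+\frac{R^2}{2\beta},\tag{11}$$

$$W_1\le\frac{\delta G_h^2}{2}+\frac{z_1^\top(z_1-u_1)}{\beta}\le\frac{\delta G_h^2}{2}+\frac R\beta\|u_1-u_0\|.\tag{12}$$

Summing (10) over $t<T$ and adding (11) and (12) gives (7). If $z_1=0$, the inner product in (12) vanishes, so the term $\|u_1-u_0\|$ is not needed. □
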